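\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\begin{center}
    \begin{Large}A short proof that the maximum likelihood retraction is second-order\end{Large}\\[2mm]
    Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Optimization on a manifold uses \textit{retractions} as computable substitutes for geodesics. Heaton and Himmelmann showed that on a statistical model, a quadratic step followed by maximum likelihood estimation is a second-order retraction for the Fisher metric. We give a simpler proof. A concave Lagrangian lets us write down data whose unique maximum likelihood estimate is a prescribed point. Along a geodesic, these data can be chosen to agree with the quadratic step up to $O(t^3)$, and the theorem follows.

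We also give a short proof of their convergence theorem for computing the Euclidean distance retraction by homotopy continuation, with one hypothesis removed.
\end{abstract}

\section{Introduction}\label{section:introduction}

Suppose a function is to be minimized over a statistical model $\M$ in the open probability simplex. A local method picks a direction $v$ at the current point $p$, and would ideally follow the geodesic in that direction. Geodesics are expensive, so it follows a curve $R_p(tv)$ supplied by a \textit{retraction} (see Definition \ref{def:retraction} and \cite{Adler, Boumal}). For the Euclidean metric, Absil and Malick \cite{AM} showed that the closest point to $p+tv$ follows the geodesic to second order. Heaton and Himmelmann \cite[Thm. 3]{HH} found the counterpart for the Fisher metric: take the maximum likelihood estimate for the data $p_i+tv_i+t^2v_i^2/(4p_i)$. Our main purpose is to simplify the proof of their theorem.

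The proof in \cite{HH} starts from the data and studies the unknown curve of estimates. It inverts the addition map on the Fisher normal bundle, differentiates the likelihood equations twice against an arbitrary tangent field, and finds the position, velocity and acceleration of the curve in turn. The last step needs a second covariant derivative, whose calculation is omitted there.

We go in the opposite direction, since it is easy to produce data with a given estimate. For the points of a geodesic, one Taylor expansion shows that such data can be taken within $O(t^3)$ of the quadratic step. This settles position, velocity and acceleration together, and the likelihood equations are never differentiated along a curve. A three-sentence concavity argument certifies that the prescribed point is the unique global maximizer. It also covers two points which \cite{HH} leaves implicit: that the maximum is attained, and that it is not attained far from $p$, where the inverse function theorem says nothing.

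Several ingredients are borrowed. Our map $E$ is the addition map of \cite{HH} written with Lagrange multipliers, and we invert it as they do. Certifying a constrained maximum by maximizing a Lagrangian is classical \cite{Everett}, and the observation that small multipliers preserve convexity is used for quadratic problems in \cite{CAPT}. The estimator near the model was analyzed by Birch \cite{Birch}, and its fibers are studied in \cite{AH}. Other second-order retractions built from smooth projections appear in \cite{NS, Zhang}. Our proofs use no result from these papers, only calculus and textbook facts about submanifolds and geodesics.

In Section \ref{section:statistics} we prove the maximum likelihood theorem as Theorem \ref{thm:main}. Section \ref{section:euclidean} is independent of it and treats the other new theorem of \cite{HH}, on convergence of homotopy continuation to the closest point. There, Theorem \ref{thm:homotopy} shows that the distance inequality assumed in \cite[Thm. 2]{HH} can be dropped. All numbering and comments concerning \cite{HH} refer to its arXiv version.

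\section{Statistics: Retraction by a Concave Lagrangian}\label{section:statistics}

Submanifolds are embedded, but need not be closed. For a curve $c$ in a submanifold $\M$ of a Riemannian manifold, $D_t\dot c$ denotes its covariant acceleration in the ambient manifold. The geodesics of $\M$ are the curves for which $D_t\dot c$ is everywhere normal to $\M$ \cite[Ch. 8]{Lee}.

\begin{definition}\label{def:retraction}
A \emph{local retraction} at $p\in\M$ is a smooth map $R_p:U\to\M$, on a neighborhood $U$ of $0$ in $T_p\M$, such that for every $v\in T_p\M$ the curve $c(t)=R_p(tv)$ has $c(0)=p$ and $\dot c(0)=v$. It is \emph{second-order} if $D_t\dot c(0)$ always lies in the normal space $N_p\M$.
\end{definition}

We write $a\odot b$ for the coordinatewise product of two vectors, and also take squares, square roots and quotients coordinatewise. A \emph{smooth statistical model} is a smooth submanifold $\M$ of $\Delta_{n-1}=\{x\in\R^n_{>0}:\sum_i x_i=1\}$. The log-likelihood of data $u\in\R^n$ and the Fisher metric on $\R^n_{>0}$ are
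\begin{equation*}
    \ell_u(x)=\sum_{i=1}^n u_i\log x_i,
    \qquad
    \langle a,b\rangle_x=\sum_{i=1}^n\frac{a_ib_i}{x_i}.
\end{equation*}
The map $x\mapsto2\sqrt x$ has differential $a\mapsto a/\sqrt x$, so it turns the Fisher metric into the Euclidean one. Therefore
\begin{equation}\label{eqn:acceleration}
    D_t\dot c=\sqrt c\odot\frac{d^2}{dt^2}\big(2\sqrt c\big)=\ddot c-\frac{\dot c^{\,2}}{2c}.
\end{equation}

\textbf{Data with a prescribed estimate.} Fix $p\in\M$ and let $m=n-\dim\M$. Take local defining equations for $\M$ at $p$, and multiply them by a bump function which is supported in their domain and equals $1$ near $p$. This gives a smooth, compactly supported map $g:\R^n\to\R^m$ which vanishes on all of $\M$ and has $\ker dg_p=T_p\M$. By compact support, there is a constant $K$ such that for every $\lambda\in\R^m$ the Hessian of $\lambda^Tg$ has norm at most $K|\lambda|$ everywhere. Define
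\begin{equation*}
    E:\M\times\R^m\to\R^n,\qquad E(x,\lambda)=x+x\odot dg_x^T\lambda.
\end{equation*}

\begin{lemma}\label{lemma:certificate}
If $u=E(x,\lambda)$ and $\min_i u_i>K|\lambda|$, then $x$ is the unique maximizer of $\ell_u$ on $\M$.
\end{lemma}

\begin{proof}
On $\Delta_{n-1}$ we have $0<y_i\le1$, so the Hessian $-\operatorname{diag}(u_i/y_i^2)$ of $\ell_u$ has all eigenvalues below $-K|\lambda|$, and $L=\ell_u-\lambda^Tg$ is strictly concave there. The Euclidean gradient $\nabla L(x)=u/x-dg_x^T\lambda=(1,\dots,1)$ is perpendicular to $\Delta_{n-1}$, so $x$ is the unique maximizer of $L$ on this convex set. Finally, $L=\ell_u$ on $\M$.
\end{proof}

\begin{theorem}[{\cite[Thm. 3]{HH}}]\label{thm:main}
Let $\M\subset\Delta_{n-1}$ be a smooth statistical model, let $p\in\M$, and put $u(p,v)=p+v+v^2/(4p)$. For all $v$ in some neighborhood $U$ of $0$ in $T_p\M$, the point
\begin{equation*}
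    R_p(v)=\operatorname{argmax}_{q\in\M}\ \ell_{u(p,v)}(q)
\end{equation*}
exists and is unique, and $R_p:U\to\M$ is a second-order local retraction for the Fisher metric. For every $v\in T_p\M$, the geodesic $\gamma$ of $\M$ with $\gamma(0)=p$ and $\dot\gamma(0)=v$ satisfies $R_p(tv)=\gamma(t)+O(t^3)$ as $t\to0$.
\end{theorem}

\begin{proof}
Since $\langle p\odot dg_p^T\lambda,\xi\rangle_p=\lambda^Tdg_p\,\xi$ and $dg_p$ has rank $m$, the map $\lambda\mapsto p\odot dg_p^T\lambda$ is an isomorphism from $\R^m$ to the Fisher normal space $N_p\M$. Hence the differential $(\xi,\lambda)\mapsto\xi+p\odot dg_p^T\lambda$ of $E$ at $(p,0)$ is invertible, and $E$ maps a neighborhood $W$ of $(p,0)$ diffeomorphically onto a neighborhood of $p$ in $\R^n$. Shrink $W$ so that the inequality in Lemma \ref{lemma:certificate}, which holds at $(p,0)$, holds throughout. Then the smooth map
\begin{equation*}
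    \pi:E(W)\to\M,\qquad \pi(E(x,\lambda))=x\quad\text{for }(x,\lambda)\in W,
\end{equation*}
sends each $u$ to the unique maximizer of $\ell_u$ on $\M$. So $R_p(v)=\pi(u(p,v))$ is well defined and smooth near $v=0$.

By (\ref{eqn:acceleration}) the vector $\ddot\gamma(0)-v^2/(2p)$ is normal, so it equals $-2\,p\odot dg_p^T\mu$ for some $\mu\in\R^m$. Taylor expansion gives
\begin{equation*}
    E(\gamma(t),t^2\mu)=\gamma(t)+t^2\,p\odot dg_p^T\mu+O(t^3)=p+tv+\frac{t^2v^2}{4p}+O(t^3).
\end{equation*}
Applying the locally Lipschitz map $\pi$ to both sides, we obtain
\begin{equation*}
    \gamma(t)=R_p(tv)+O(t^3).
\end{equation*}
Thus $c(t)=R_p(tv)$ and $\gamma$ have the same value and first two derivatives at $0$. In particular $c(0)=p$, $\dot c(0)=v$, and $D_t\dot c(0)=D_t\dot\gamma(0)\in N_p\M$.
\end{proof}

\begin{remark}
Smoothness of $\M$ was only used near $p$. The theorem therefore holds for any subset of $\Delta_{n-1}$ which is a submanifold near $p$, such as an algebraic model at a smooth point, with the maximum still taken over the whole set.
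\end{remark}

\begin{remark}
The same proof gives the theorem of Absil and Malick, quoted as \cite[Thm. 1]{HH}. Take $E(x,\lambda)=x+dg_x^T\lambda$. For $u=E(x,\lambda)$ with $K|\lambda|<1$, the function $-\frac12|y-u|^2-\lambda^Tg(y)$ is strictly concave on $\R^n$ and critical at $x$, so $x$ is the unique closest point to $u$. A geodesic for the Euclidean metric on $\M$ has $\ddot\gamma(0)=-2\,dg_p^T\mu$ for some $\mu$. Then $E(\gamma(t),t^2\mu)=p+tv+O(t^3)$, and we apply $\pi$ as before.
\end{remark}

\section{Euclidean Distance: Convergence of the Homotopy}\label{section:euclidean}

Now let $\M=g^{-1}(0)$ be nonempty, where $g:\R^n\to\R^m$ is $C^3$ and $dg_x$ has rank $m$ for all $x\in\M$. Let $\Omega\subset\R^n$ be any open set in which each point $u$ has a unique closest point $x(u)\in\M$. The tubular neighborhood in \cite[Thm. 2]{HH} is such a set. The Lagrange multiplier system, in the variables $z=(x,\lambda)$, is
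\begin{equation*}
    G(z;u)=\big(g(x),\ x+dg_x^T\lambda-u\big)=0.
\end{equation*}
Its Jacobian $G'(z)$ with respect to $z$ does not depend on $u$.

Write $z(u)=(x(u),\lambda(u))$ for the solution belonging to the closest point. It is continuous on $\Omega$. Indeed, if $u_k\to u$, then the points $x(u_k)$ are bounded, and each of their limit points is closest to $u$ and so equals $x(u)$. The multiplier is then continuous because $\lambda=(dg_x\,dg_x^T)^{-1}dg_x(u-x)$.

\textbf{The algorithms.} Given $p\in\M$, a path $u(t)$ starting at $p$, and a partition $0=t_0<\dots<t_s=1$, put $u_j=u(t_j)$ and $z_0=(p,0)$. Algorithms 1 and 2 of \cite{HH} take $z_{j+1}$ to be the limit of Newton's method for $G(\,\cdot\,;u_{j+1})=0$. The first starts the iteration at $z_j$, and the second at the Euler prediction $z_j+G'(z_j)^{-1}(0,\,u_{j+1}-u_j)$.

Both need $G'$ to be invertible along the path. In geometric form this is known \cite{DH}, \cite[Lemmas 3 and 6]{LS}. We include a proof which follows the plan of \cite{LS}, except that their use of Brouwer's theorem is replaced by maximizing the distance over a ball, a device familiar from the theory of Chebyshev sets.

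\begin{lemma}\label{lemma:invertible}
The matrix $G'(z(u))$ is invertible for every $u\in\Omega$.
\end{lemma}

\begin{proof}
Write $z(u)=(x,\lambda)$. We claim that $x$ is also closest to $w=x+a(u-x)$ for some $a>1$. This is trivial if $u\in\M$, so let $u\notin\M$. The function $f=\frac12\operatorname{dist}(\,\cdot\,,\M)^2$ satisfies
\begin{equation*}
    h^T\big(y-x(y+h)\big)\le f(y+h)-f(y)-\tfrac12|h|^2\le h^T\big(y-x(y)\big)
\end{equation*}
for $y,y+h\in\Omega$, so $\nabla f(y)=y-x(y)$. Let $w$ maximize $f$ over a closed ball in $\Omega\setminus\M$ centered at $u$. Since $\nabla f(w)\ne0$, the point $w$ is on the boundary and $w-x(w)$ is a positive multiple of $w-u$. As $x(w)$ is outside the ball, $u$ lies strictly between $w$ and $x(w)$. The triangle inequality gives $x(w)=x$, proving the claim.

The multiplier for $w$ is $a\lambda$. If $A$ is the Hessian of $\lambda^Tg$ at $x$, the second-order necessary condition for a constrained minimum therefore reads $|\xi|^2+a\,\xi^TA\xi\ge0$ for $\xi\in\ker dg_x$. A vector $(\xi,\mu)$ in the kernel of $G'(z(u))$ has $dg_x\xi=0$ and $\xi+A\xi+dg_x^T\mu=0$, so $\xi^TA\xi=-|\xi|^2$. Hence $(1-a)|\xi|^2\ge0$, which forces $\xi=0$ and then $\mu=0$.
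\end{proof}

\begin{theorem}\label{thm:homotopy}
Let $p\in\M$ and $v\in T_p\M$, and let $u:[0,1]\to\Omega$ be a continuous path from $p$ to $p+v$. For every sufficiently fine partition, all the Newton iterations in both algorithms converge, and $z_s=z(p+v)$. Thus both algorithms return the closest point to $p+v$.
\end{theorem}

\begin{proof}
By Lemma \ref{lemma:invertible} and compactness, there are $C,r>0$ such that $|G'(z)^{-1}|\le C$ and $|G''(z)|\le C$ whenever $z$ is within distance $r$ of the curve $z(u(t))$. Decrease $r$ until $C^2r\le1$. If $z^*=z(u(t))$ and $|z-z^*|\le r$, one Newton step for $G=G(\,\cdot\,;u(t))$ takes $z$ to a point $z^+$ with
\begin{align*}
    |z^+-z^*|&=\big|G'(z)^{-1}\big(G(z^*)-G(z)-G'(z)(z^*-z)\big)\big|\\
    &\le\tfrac12C^2|z-z^*|^2\le\tfrac12|z-z^*|.
\end{align*}
So Newton's method converges to $z^*$ from any such $z$. If $z_j=z(u_j)$, both starting points for the next step lie within $|z(u_{j+1})-z(u_j)|+C|u_{j+1}-u_j|$ of $z(u_{j+1})$. By uniform continuity this is at most $r$ for all $j$ once the partition is fine enough. Induction from $z_0=z(p)$ finishes the proof.
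\end{proof}

This contains \cite[Thm. 2 and Cor. 1]{HH}. Those statements also require $\operatorname{dist}(u(t),\M)$ to be less than the average of the ratios $|\nabla g_i|/|d^2g_i|$ at the closest point, taken over the $i$ with nonzero Hessian. Invertibility is deduced from that inequality alone in \cite[Lemma 1]{HH}. The following example shows that the inequality does not suffice, which is why we argued from the openness of $\Omega$.

\begin{example}
Let $g(x)=(x_2-x_1^2/2,\ x_3+x_3^2/4)$ and $u=(0,1,0)$. On $\M$ the squared distance to $u$ is $1+x_1^4/4+x_3^2$, so the origin is the unique closest point, at distance $1$. The two ratios are $1$ and $2$, with average $3/2>1$. Yet $\lambda=(1,0)$ and $A=\operatorname{diag}(-1,0,0)$, so $(\xi,\mu)=(e_1,0)$ is in the kernel of $G'$. By Lemma \ref{lemma:invertible}, this $u$ lies in no admissible set $\Omega$.
\end{example}

\end{document}
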